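# Adaptive Stabilisation of Nonlinear Stochastic Systems under Local Excitation and without Open-Loop Growth Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time nonlinear systems with linearly parameterised uncertainty and sub-Gaussian noise, given a family of policies that admits a stochastic Lyapunov function near the true parameter. Siriya, Zhu, Nešić and Pu proved a global high probability stability bound in this setting. They assumed sub-exponential open-loop growth, bounded controls, polynomially bounded basis functions, and excitation at every state and parameter. By changing how the parameter is selected, we obtain the same bound without the three growth conditions, and with excitation only on one bounded set and only near the true parameter. The estimate converges almost surely at rate $\sqrt{\ln t/t}$. The controller uses the sub-Gaussian constant and a bound on the order of growth of the logarithm of the Lyapunov function. The latter is unnecessary under the earlier hypotheses, whereas under ours no controller can dispense with all such information. If the Lyapunov function is only regional, our conclusions hold on the event that the state eventually stays in its domain.

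## 1 Introduction

An adaptive controller has to learn a system along the same trajectory that it is trying to stabilise. For nonlinear stochastic systems the two tasks can obstruct each other, since a poor estimate may drive the state to where the data are enormous or uninformative.

Siriya, Zhu, Nešić and Pu [1] gave a general result for linearly parameterised systems. They combine regularised least squares (RLS) with a policy that is stabilising whenever its parameter is close to the true one. Their Theorem 2 and Corollary 1 give bounds of the form

$$
\mathbb P\big(|X(t)|\le \eta(t)+c_2\big)\ge 1-\delta\quad\text{for all }t\in\mathbb N_0, \tag{1}
$$

where $\eta(t)$ decreases to zero and $c_2$ does not depend on the initial state. The proof builds on [2] and shows that learning succeeds however poor the controller is. This requires sub-exponential open-loop growth, bounded controls and polynomially bounded basis functions. The global result also requires excitation at every state and for every parameter. Exponentially unstable linear plants are therefore excluded, and the global result also excludes basis functions that vanish at infinity.

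Other guarantees rely on more structure. The results of [3,4] concern input-constrained linear plants that are at worst marginally stable. Li [5] proves time-average stability without excitation, assuming a known compact parameter set, model inversion, a minimum-phase condition and linear growth of model differences. Sharp growth thresholds for scalar power-law plants are given in [6,7]. Ho et al. [8] obtain worst-case mistake bounds by passing data-consistent models to a robust design, and Li et al. [9] switch within a finite pool of controllers. To our knowledge, (1) has not been established for the general class in [1] without the growth conditions. Our contributions are the following.

Firstly, we give a new rule for selecting the parameter. A random guess is held for a state-dependent time, and at each step it is projected onto a least squares confidence set. The rule uses a bound on the sub-Gaussian constant of the noise.

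Secondly, given a global stochastic Lyapunov function $V$, we prove (1) for every $\delta$ and every initial state, together with almost sure convergence of the estimate at rate $\sqrt{\ln t/t}$. The three growth conditions are replaced by local boundedness of the regressor. Excitation is needed only on one sublevel set of $V$, and only near the true parameter. For Gaussian noise, under a continuity condition, this is equivalent to linear independence of the closed-loop basis functions. In exchange, the dwell time must dominate $\ln V$ up to an unknown constant. For regional $V$, the conclusions hold on the event that the state eventually stays in the region.

Thirdly, under the hypotheses of [1, Corollary 1], we show that the new rule achieves (1) with no condition on the dwell time.

Finally, we give two counterexamples. Under our hypotheses the algorithm of [1] can diverge with probability arbitrarily close to one. Moreover, if nothing is known about the growth of $V$, no controller succeeds on all systems satisfying the remaining hypotheses.

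Several ingredients are known. Dense search over controllers goes back to Mårtensson [10], and randomisation is used for linear systems in [11,12]. State-dependent dwell times appear in [13], and selection from a set of consistent models in [8]. We use the self-normalised inequality of [14], and small-ball and covering arguments as in [2,15]. The main step here is to show that one sufficiently late correct guess ends the search permanently with high probability, whatever happened before it.

Section 2 describes the problem and the controller, and Section 3 states the results. Examples are in Section 4, proofs in Section 5 and conclusions in Section 6.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\mathcal S^{d-1}$ for the unit sphere in $\mathbb R^d$. The classes $\mathcal K$ and $\mathcal K_\infty$ are the usual ones. The class $\mathcal L$ consists of the non-increasing functions $\mathbb N_0\to\mathbb R_{\ge0}$ that tend to zero. The symbols $\mathbf P$ and $\mathbf E$ refer to independent variables $S,S'\sim\mu_s$ and $W\sim\mu_w$, while $\mathbb P$ and $\mathbb E$ refer to the closed loop.

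## 2 Problem Setup and Framework

### 2.1 System and Adaptive Control Framework

As in [1], the system is

$$
X(t+1)=g(X(t),U(t),W(t+1)),\qquad g(x,u,w):=f(x,u)+\theta_*^\top\psi(x,u)+w,
$$

with $X(0)=x_0$. The map $g$ takes values in the state space $\mathbb X\subseteq\mathbb R^n$. The maps $f$ and $\psi$ are known, and $\theta_*\in\mathbb R^{d\times n}$ is unknown. The control is

$$
U(t)=\alpha(X(t),S(t),\hat\theta(t-1)), \tag{2}
$$

where $\alpha$ is a known policy and $S(t)\in\mathbb S$ is exploratory noise. Put

$$
Z(t):=\psi(X(t-1),U(t-1)),\qquad Y(t):=X(t)-f(X(t-1),U(t-1)),
$$

so that $Y(t)=\theta_*^\top Z(t)+W(t)$. We also write $\Psi(x,s,\vartheta):=\psi(x,\alpha(x,s,\vartheta))$.

Only the choice of $\hat\theta$ differs from [1]. For each *level* $j\in\mathbb N$, let

$$
I_j(t):=\{1\le i\le t: |Z(i)|\le 2^j\},\qquad H_j(t):=\sum_{i\in I_j(t)}Z(i)Z(i)^\top,
$$

$$
\beta_j(t)^2:=n\sigma_w^2(d+2)\Big(2j+\ln\frac{2n(t+1)}{\delta_0}\Big).
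$$

Here $\sigma_w$ is the constant in Assumption 2, and $\delta_0\in(0,1]$ is arbitrary. The *confidence set* is

$$
\mathcal C(t):=\Big\{\theta:\ \Big|(I+H_j(t))^{-1/2}\sum_{i\in I_j(t)}Z(i)\big(Y(i)-\theta^\top Z(i)\big)^\top\Big|\le\beta_j(t)\ \text{ for all }j\in\mathbb N\Big\}.
$$

It is closed and convex. Only finitely many of its constraints matter, because $I_j(t)$ is constant for large $j$ while $\beta_j(t)$ increases.

**Algorithm 1.** Choose a distribution $\mu_\xi$ with full support on $\mathbb R^{d\times n}$, a non-decreasing *dwell function* $\Phi:\mathbb R_{\ge0}\to[1,\infty)$, and any $\hat\theta(-1)$.

1. Draw i.i.d. *guesses* $\xi_1,\xi_2,\ldots$ from $\mu_\xi$, independently of the noise.
2. Define the epochs by $\tau_1=0$ and
$$
\tau_{k+1}=2\tau_k+1+k\big\lceil\Phi(|X(\tau_k+1)|)\big\rceil. \tag{3}
$$
3. For $\tau_k\le t<\tau_{k+1}$, let $\hat\theta(t)$ be the point of $\mathcal C(t)$ nearest to $\xi_k$. If $\mathcal C(t)$ is empty, let $\hat\theta(t)=\xi_k$.
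4. Apply (2).

Since $\tau_{k+1}\ge2\tau_k+2$, the rule is causal and $\tau_k\ge2^k-2$.

### 2.2 Standing Assumptions

We retain the first two assumptions of [1].

**Assumption 1** (Measurability). The maps $f$, $\psi$ and $\alpha$ are Borel.

**Assumption 2** (Noise). The sequences $\{W(t)\}$ and $\{S(t)\}$ are i.i.d. and mutually independent, with laws $\mu_w$ on $\mathbb W$ and $\mu_s$ on $\mathbb S$. For a known $\sigma_w>0$, we have $\mathbf E\exp(z^\top W)\le\exp(\sigma_w^2|z|^2/2)$ for all $z\in\mathbb R^n$.

The growth conditions, Assumptions 3–5 of [1], are not imposed.

## 3 Main Results

Section 3.1 treats regional Lyapunov functions and Section 3.2 treats global ones. Section 3.3 examines the role of the dwell time and of the new selection rule.

### 3.1 Stability and Estimation with Regional Control and Local Excitation

For $\bar\vartheta>0$, let $\mathbb B:=\{\vartheta:|\vartheta-\theta_*|\le\bar\vartheta\}$. Write $x^+_\vartheta:=g(x,\alpha(x,S,\vartheta),W)$.

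**Assumption 3** (Stochastic Lyapunov function). There are a Borel set $\mathcal X_{\rm RPI}\subseteq\mathbb X$, a Borel function $V$ on it, constants $\bar\vartheta>0$, $\rho\in[0,1)$, $b\ge0$, and functions $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\sigma_3\in\mathcal K$ with the following properties. For all $x\in\mathcal X_{\rm RPI}$ and $\vartheta\in\mathbb B$, we have $x^+_\vartheta\in\mathcal X_{\rm RPI}$ for all values of $(S,W)$, and

$$
\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad \mathbf E V(x^+_\vartheta)\le\rho V(x)+b+\sigma_3(|\vartheta-\theta_*|). \tag{4}
$$

We set $v_*:=b/(1-\rho)$. This is the asymptotic bound on $\mathbb EV(X(t))$ that (4) gives when $\theta_*$ is known.

**Remark 1.** Definition 4 of [1] implies Assumption 3. It gives
$$\mathbf EV(x_\vartheta^+)\le V(x)-\alpha_v(V(x))+\tilde d+\sigma_3(|\vartheta-\theta_*|)$$
with $\alpha_v\in\mathcal K_\infty$ convex, and we may take $\tilde d>0$. Let $\kappa=\min\{1,\tilde d/\alpha_v^{-1}(\tilde d)\}$. By convexity, $\alpha_v(r)\ge\kappa r-\tilde d$ for all $r\ge0$. Hence (4) holds with $\rho=1-\kappa$ and $b=2\tilde d$. In the notation of [1, Remark 3], this gives $v_*=\tilde\gamma(\tilde d)$.

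**Assumption 4** (Local excitation). The map $\Psi$ is bounded on bounded subsets of $\mathbb X\times\mathbb S\times\mathbb B$. There are $v>v_*$ and $c,p>0$ such that

$$
\mathbf P\big(|\zeta^\top\Psi(x^+_\vartheta,S',\vartheta')|^2\ge c\big)\ge p
$$

whenever $V(x)\le v$, $\vartheta,\vartheta'\in\mathbb B$ and $\zeta\in\mathcal S^{d-1}$.

Both assumptions persist when $\bar\vartheta$ is reduced. When they are used together, we take $\bar\vartheta$ small enough that

$$
\bar v:=\frac{b+\sigma_3(\bar\vartheta)}{1-\rho}<v. \tag{5}
$$

For comparison, the hypotheses of [1, Theorem 2] give

$$
\mathbf P\big(|\zeta^\top\Psi(g(x,u,W),S,\vartheta)|^2\ge c\big)\ge p \tag{6}
$$

for *all* $x\in\mathcal X_{\rm RPI}$, *all* $\vartheta\in\mathbb R^{d\times n}$, all $u$ in the range of $\alpha$, and all $\zeta\in\mathcal S^{d-1}$. This implies the inequality in Assumption 4. The local version often reduces to plain identifiability.

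**Lemma 1.** Suppose Assumptions 1–3 hold with $\mathcal X_{\rm RPI}=\mathbb X=\mathbb R^n$, and $\mu_w$ has a density bounded away from zero on bounded sets. Suppose $\Psi$ is bounded on bounded subsets of $\mathbb X\times\mathbb S\times\mathbb B$, and $\Psi(x,s,\cdot)$ is continuous at $\theta_*$ for every $(x,s)$. Then Assumption 4 holds for sufficiently small $\bar\vartheta$ if and only if the components of $\Psi(\cdot,\cdot,\theta_*)$ are linearly independent modulo $(\mathrm{Leb}\otimes\mu_s)$-null sets.

The last assumption concerns the tuning of the algorithm.

**Assumption 5** (Dwell function). There is $c_\Phi<\infty$ such that $\ln(1+\alpha_2(r))\le c_\Phi\Phi(r)$ for all $r\ge0$.

The constant $c_\Phi$ need not be known. For instance, $\Phi(r)=1+\ln(1+r)$ covers every polynomially bounded $V$. The choice $\Phi(r)=1+r$ also covers the exponential Lyapunov functions in the examples of [1].

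Define the event
$$\mathcal I:=\{X(t)\in\mathcal X_{\rm RPI}\text{ for all sufficiently large }t\}.$$

**Theorem 1** (Estimation error and invariance). Suppose Assumptions 1–5 hold, and let $q:=\mu_\xi(\mathbb B)>0$. There are constants $C$ and $N_0$ such that, for every $x_0\in\mathbb X$ and every integer $N\ge N_0$,

$$
\begin{aligned}
&\mathbb P\Big(|\hat\theta(t)-\theta_*|\le C\sqrt{\ln t/t}\ \text{ and }\ X(t)\in\mathcal X_{\rm RPI}\ \text{ for all }t\ge\tau_{2N+1}\Big)\\
&\qquad\ge\mathbb P\big(X(\tau_k+1)\in\mathcal X_{\rm RPI}\text{ for }N\le k\le2N\big)-(1-q)^N-2^{2-N}.
\end{aligned}\tag{7}
$$

Moreover, almost surely on $\mathcal I$, we have $|\hat\theta(t)-\theta_*|\le C\sqrt{\ln t/t}$ for all sufficiently large $t$.

The constants depend neither on $x_0$ nor on how the system behaves under parameters outside $\mathbb B$. In contrast, the error bound of [1, Theorem 1] deteriorates with the open-loop growth rate.

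**Theorem 2** (Regional stability bound). Suppose Assumptions 1–5 hold. For all $x_0\in\mathbb X$ and $r>0$,

$$
\limsup_{t\to\infty}\mathbb P\big(\{|X(t)|>r\}\cap\mathcal I\big)\le\frac{v_*}{\alpha_1(r)}.
$$

If $\delta\in(0,1)$ and $\mathbb P(\mathcal I)\ge1-\delta/2$, then (1) holds for some $\eta\in\mathcal L$ with $c_2=\alpha_1^{-1}(2v_*/\delta)$.

Thus the scheme can fail only if the state is outside $\mathcal X_{\rm RPI}$ infinitely often. For a proper subset $\mathcal X_{\rm RPI}$, a separate containment estimate is still needed to bound the probability of this. Theorem 4 gives one of the kind used in [1].

### 3.2 Stability with Global Control and Local Excitation

In the global case $\mathcal I$ is certain, which gives our main result.

**Theorem 3** (High probability global stability bound). Suppose Assumptions 1–5 hold with $\mathcal X_{\rm RPI}=\mathbb X$. Then the following hold for every $x_0\in\mathbb X$.

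1. For every $\delta\in(0,1)$ there is $\eta\in\mathcal L$ such that
$$
\mathbb P\big(|X(t)|\le\eta(t)+\alpha_1^{-1}(v_*/\delta)\big)\ge1-\delta\quad\text{for all }t\in\mathbb N_0. \tag{8}
$$
2. For $N\ge N_0$, with probability at least $1-(1-q)^N-2^{2-N}$, we have $|\hat\theta(t)-\theta_*|\le C\sqrt{\ln t/t}$ for all $t\ge\tau_{2N+1}$. Almost surely, this bound holds for all sufficiently large $t$.

The steady-state term in (8) is the one that (4) and Markov's inequality give for known $\theta_*$. In the setting of Remark 1 it equals $\alpha_1^{-1}(\tilde\gamma(\tilde d)/\delta)$, compared with $\alpha_1^{-1}(2\tilde\gamma(2\tilde d)/\delta)$ in [1].

### 3.3 Role of the Dwell Time and the Selection Rule

We first show that Assumption 5 can be omitted in the setting of [1]. Let $j:\mathbb N\to\mathbb N$ be non-decreasing with $j(t)=o(t)$. Define $T(\delta)$ as the least integer $T\ge2$ such that every $t\ge T$ satisfies

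$$
\frac{p(t-2)}4\ge d\ln\Big(1+\frac{2^{j(t)+2}}{\sqrt c}\Big)+\ln\frac{2t^2}\delta,\qquad \frac{cpt}{16}\ge\max\Big\{1,\frac{9\beta_{j(t)}(t)^2}{\bar\vartheta^2}\Big\}. \tag{9}
$$

This number is finite. Let $\mathcal G:=\mathcal I\cap\{\hat\theta(t)\to\theta_*\}$.

**Theorem 4** (Arbitrary dwell function). Suppose Assumptions 1–3 and (6) hold, and let $\Phi$ be any dwell function. For $\delta\in(0,1)$ and $T=T(\delta)$,

$$
\mathbb P(\mathcal G)\ge\mathbb P\big(|Z(t)|\le2^{j(t)}\ \forall t\ge1,\ \ X(t)\in\mathcal X_{\rm RPI}\ \forall t\le T+1\big)-\delta-\frac{\delta_0}{T+1}. \tag{10}
$$

The conclusions of Theorem 2 hold with $\mathcal G$ in place of $\mathcal I$. Under the hypotheses of [1, Corollary 1], we have $\mathbb P(\mathcal G)=1$, and (8) holds for every $x_0$ and $\delta$.

In the regional case, (10) asks for containment up to time $T+1$. This has the form of the condition $T_{\rm converge}+1\le T_{\rm contained}$ in [1]. The constants differ, and we do not claim that ours are smaller.

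Next, the extension in Theorem 3 is false for the original algorithm.

**Proposition 1** (RLS can fail). Fix an RLS regularisation parameter $\gamma>0$ and $\epsilon\in(0,1)$. There is a linear system with a policy satisfying Assumptions 1–4 and (6), with $\mathcal X_{\rm RPI}=\mathbb X=\mathbb R^2$ and $V(x)=|x|$, for which the following holds. The algorithm of [1], with zero initial estimate and $x_0=(1,0)^\top$, gives $\mathbb P(|X(t)|\to\infty)\ge1-\epsilon$.

Finally, no change of algorithm allows Assumption 5 simply to be deleted from Theorem 3.

**Proposition 2** (Some knowledge of $V$ is necessary). There are $f,\psi,\alpha,\mu_s,\mu_w,x_0$ and a parameter set $\Theta$ such that:

1. every $\theta_*\in\Theta$ satisfies Assumptions 1–4 with $\mathcal X_{\rm RPI}=\mathbb X$;
2. for every causal, possibly randomised, controller, some $\theta_*\in\Theta$ gives $\mathbb P(|X(t)|\to\infty)>0$.

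For that parameter, (1) fails for all sufficiently small $\delta$.

## 4 Examples

In both examples the noise is non-degenerate Gaussian, $S$ is uniform on $[-1,1]^m$ with $m$ the input dimension, and $\Phi(r)=1+\ln(1+r)$.

### 4.1 Example 1: Arbitrarily Fast Growth under a Wrong Parameter

Let $h$ be continuous and non-decreasing, with $h(r)=0$ for $r\le0$ and $h(r)>0$ for $r>0$. Consider

$$
X(t+1)=\theta_1X(t)+\theta_2U(t)+\theta_3h\big(X(t)U(t)\big)+W(t+1),
$$

with $\theta_1>1$, $\theta_2>0$ and $\theta_3\ne0$. Let $\alpha(x,s,\vartheta)=-\kappa(\vartheta)x+s$, where $\kappa(\vartheta)=\vartheta_1/\vartheta_2$, and $\kappa(\vartheta)=0$ if $\vartheta_2=0$. A gain of the wrong sign activates the term $h(|\kappa|x^2+xs)$, which may grow arbitrarily fast.

Put $\kappa_*=\theta_1/\theta_2$. Near $\theta_*$ we have $\kappa\ge\kappa_*/2$ and $|\theta_1-\theta_2\kappa|\le1/2$. Then $xu=-\kappa x^2+xs\le1/(2\kappa_*)$, so

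$$
\mathbf E|x^+_\vartheta|\le\tfrac12|x|+\theta_2+|\theta_3|\,h\big(1/(2\kappa_*)\big)+\mathbf E|W|.
$$

Assumption 3 therefore holds globally with $V(x)=|x|$.

At $\theta_*$, the components of $\Psi$ are $x$, $s-\kappa_*x$ and $h(x(s-\kappa_*x))$. The third vanishes for $|x|>1/\kappa_*$ and is positive for $0<\kappa_*x<s$. Hence the three are linearly independent, and Lemma 1 and Theorem 3 apply.

For $h(r)=\max\{e^r-1,0\}$, this example violates all three growth conditions of [1]. Global excitation also fails, in the direction of the third basis function.

### 4.2 Example 2: Unstable Multivariable System with Bounded Nonlinearities

Consider

$$
X(t+1)=AX(t)+BU(t)+D\varphi(X(t))+W(t+1),
$$

where $A,B,D$ are unknown and $(A,B)$ is stabilisable. Suppose $\varphi$ is bounded and continuous with linearly independent components, such as distinct Gaussian radial basis functions. Let $\alpha(x,s,\vartheta)=K(\vartheta)x+s$. Here $K(\vartheta)$ is the LQR gain with identity weights for the pair specified by $\vartheta$, or zero if that pair is not stabilisable.

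The gain is continuous near $\theta_*$. Assumption 3 holds globally with $V$ a norm in which $A+BK(\theta_*)$ is a strict contraction.

Suppose $\zeta_1^\top x+\zeta_2^\top(K(\theta_*)x+s)+\zeta_3^\top\varphi(x)=0$ almost everywhere. Varying $s$ gives $\zeta_2=0$. Boundedness of $\varphi$ then gives $\zeta_1=0$, and so $\zeta_3=0$. Lemma 1 and Theorem 3 apply, whatever the spectral radius of $A$.

## 5 Proofs

Let $\mathcal F_t$ be generated by all the guesses, $W(1),\ldots,W(t)$ and $S(0),\ldots,S(t-1)$. Let $\mathcal F_t'$ include $S(t)$ as well. The projection in Algorithm 1 is a measurable function of the data. Thus $X(t)$, $Z(t)$ and $\hat\theta(t)$ are $\mathcal F_t$-measurable, $Z(t+1)$ is $\mathcal F'_t$-measurable, and each $\tau_k$ is a finite stopping time.

### 5.1 Estimation Error Bounds and Invariance

**Lemma 2** (Confidence sets). Under Assumptions 1 and 2:

1. For every $T\in\mathbb N_0$, $\mathbb P(\theta_*\in\mathcal C(t)\ \forall t\ge T)\ge1-\delta_0/(T+1)$.
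2. If $\theta_*\in\mathcal C(t)$ and $\tau_k\le t<\tau_{k+1}$, then $|\hat\theta(t)-\theta_*|\le|\xi_k-\theta_*|$.
3. If $\theta_*\in\mathcal C(t)$ and $\lambda_{\min}(H_j(t))\ge h\ge1$, then $|\hat\theta(t)-\theta_*|\le3\beta_j(t)/\sqrt h$.

*Proof.* We use [14, Theorem 1]. If $z_i\in\mathbb R^d$ is predictable and $w_i$ is adapted, scalar and conditionally $\sigma_w^2$-sub-Gaussian, then with probability at least $1-\delta'$, for all $t$,

$$
\Big|G_t^{-1/2}\sum_{i\le t}z_iw_i\Big|^2\le\sigma_w^2\big(\ln\det G_t+2\ln(1/\delta')\big),\qquad G_t:=I+\sum_{i\le t}z_iz_i^\top.
$$

Apply this in the filtration $\{\mathcal F'_t\}$ to $z_i=Z(i)\mathbf 1\{|Z(i)|\le2^j\}$ and each coordinate of $W(i)$, with $\delta'=\delta_0/(2nj^2(T+1))$. The failure probabilities, summed over levels and coordinates, total at most $\delta_0/(T+1)$. We have $\ln\det G_t\le d(2j+\ln(t+1))$, so for $t\ge T$ the right-hand side is at most $\beta_j(t)^2/n$. Summing over coordinates proves statement 1.

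Statement 2 holds because projection onto a closed convex set is non-expansive.

For statement 3, both $\hat\theta(t)$ and $\theta_*$ lie in $\mathcal C(t)$, so
$$|(I+H_j(t))^{-1/2}H_j(t)(\hat\theta(t)-\theta_*)|\le2\beta_j(t).$$
The least singular value of $(I+H_j(t))^{-1/2}H_j(t)$ is at least $h/\sqrt{1+h}\ge\sqrt{h/2}$. ∎

For each $j$, fix a $2^{-j-1}\sqrt c$-net $\mathcal N_j$ of $\mathcal S^{d-1}$ with $\#\mathcal N_j\le(1+2^{j+2}/\sqrt c)^d$.

**Lemma 3** (Covering). Suppose that each $\zeta\in\mathcal N_j$ satisfies $|\zeta^\top Z(i)|^2\ge c$ for at least $L$ indices $i\in I_j(t)$. Then $\lambda_{\min}(H_j(t))\ge cL/4$.

*Proof.* Given a unit vector $\zeta'$, take a nearest $\zeta\in\mathcal N_j$. At each of the corresponding indices, $|\zeta'^\top Z(i)|\ge\sqrt c-\sqrt c/2$. ∎

The next lemma is the key estimate. While the parameter stays in $\mathbb B$, information accumulates linearly at one *fixed* level, after a delay of order $\ln V$.

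**Lemma 4** (Information after a delay). Under Assumptions 1–4, there are $j_*\in\mathbb N$ and $a,A>0$, independent of $x_0$, with the following property. For every finite stopping time $\tau$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\lambda_{\min}(H_{j_*}(t))\ge a(t-\tau)-A\big(1+\ln(1+V(X(\tau)))+\ln(1/\delta)\big) \tag{11}
$$

holds for all $t\ge\tau$ such that $X(\tau)\in\mathcal X_{\rm RPI}$ and $\hat\theta(i)\in\mathbb B$ for $\tau-1\le i\le t-2$.

*Proof.* *Step 1: choice of level.* By (4) and (5), for $\vartheta\in\mathbb B$,

$$
\mathbf EV(x^+_\vartheta)\le\rho V(x)+(1-\rho)\bar v. \tag{12}
$$

If $V(x)\le v$, it follows that $\mathbf P(|x^+_\vartheta|>r)\le v/\alpha_1(r)$. Choose $r$ so that this bound and $\mathbf P(|S'|>r)$ are both at most $p/4$. Choose $j_*$ so that $|\Psi(x,s,\vartheta)|\le2^{j_*}$ for $|x|,|s|\le r$ and $\vartheta\in\mathbb B$.

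Fix $\zeta\in\mathcal S^{d-1}$ and set
$$J(i):=\mathbf 1\{|\zeta^\top Z(i)|^2\ge c,\ |Z(i)|\le2^{j_*}\}.$$

*Step 2: a multiplicative drift inequality.* Work on the $\mathcal F_t$-measurable event that $X(t)\in\mathcal X_{\rm RPI}$ and $\hat\theta(t-1),\hat\theta(t)\in\mathbb B$. Write $V_t=V(X(t))$, $\kappa=p/(8v)$ and $Q_t=1+\kappa V_t$. Applying (12) twice gives

$$
\mathbb E[V_{t+2}\mid\mathcal F_t]\le\rho^2V_t+(1-\rho^2)\bar v.
$$

Suppose first that $V_t\le v$. We have $Z(t+2)=\Psi(X(t+1),S(t+1),\hat\theta(t))$, so Assumption 4 and Step 1 give $\mathbb P(J(t+2)=1\mid\mathcal F_t)\ge p/2$. Since $1-e^{-1}\ge1/2$,

$$
\mathbb E[Q_{t+2}e^{-J(t+2)}\mid\mathcal F_t]\le1-\frac p4+\kappa v\le\Big(1-\frac p8\Big)Q_t.
$$

Suppose instead that $V_t>v$. The function $y\mapsto(y-\bar v)/(1+\kappa y)$ is increasing, so

$$
\mathbb E[Q_{t+2}e^{-J(t+2)}\mid\mathcal F_t]\le Q_t-\kappa(1-\rho^2)(V_t-\bar v)\le\Big(1-\frac{\kappa(1-\rho^2)(v-\bar v)}{1+\kappa v}\Big)Q_t.
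$$

Set $\varepsilon:=\min\{p/8,\ \kappa(1-\rho^2)(v-\bar v)/(1+\kappa v)\}>0$. In both cases,

$$
\mathbb E[Q_{t+2}e^{-J(t+2)}\mid\mathcal F_t]\le e^{-\varepsilon}Q_t. \tag{13}
$$

This also holds at finite stopping times, by decomposing over their values.

*Step 3: a supermartingale.* Let $t_l=\tau+2l$. Let $D_l$ be the event that $X(\tau)\in\mathcal X_{\rm RPI}$ and $\hat\theta(i)\in\mathbb B$ for $\tau-1\le i\le t_l-2$. On $D_l$, invariance gives $X(t_l)\in\mathcal X_{\rm RPI}$. Also $D_{l+1}\subseteq D_l$ and $D_{l+1}\in\mathcal F_{t_l}$. Define

$$
M_l:=\frac{Q_{t_l}}{Q_\tau}\exp\Big(\varepsilon l-\sum_{i=1}^lJ(t_i)\Big)\ \text{ on }D_l,\qquad M_l:=0\ \text{ otherwise}.
$$

By (13), this is a non-negative supermartingale with $M_0\le1$. Ville's maximal inequality gives $\mathbb P(\sup_lM_l>1/\delta')\le\delta'$.

Take $\delta'=\delta/\#\mathcal N_{j_*}$ and use $Q_{t_l}\ge1$. With probability at least $1-\delta$, for all $\zeta\in\mathcal N_{j_*}$ and all $l$ for which $D_l$ occurs,

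$$
\sum_{i=1}^lJ(t_i)\ge\varepsilon l-\ln Q_\tau-\ln(\#\mathcal N_{j_*}/\delta).
$$

Now take $l=\lfloor(t-\tau)/2\rfloor$ and note that $\ln Q_\tau\le\ln(1+\kappa)+\ln(1+V_\tau)$. Lemma 3 gives (11) with $a=c\varepsilon/8$ and a suitable $A$. ∎

**Proof of Theorem 1.** Let $e(t):=6\beta_{j_*}(t)/\sqrt{at}$, and choose $C$ so that $e(t)\le C\sqrt{\ln t/t}$ for $t\ge2$. Choose $N_0\ge1$ so that, for all $k\ge N_0$ and $t\ge2^{N_0}$,

$$
A\Big(\frac{1+k}{2^k}+\frac{c_\Phi}k\Big)\le\frac a4,\qquad\frac{at}4\ge1,\qquad e(t)\le\bar\vartheta. \tag{14}
$$

For $N\ge N_0$, let $\mathcal E_N$ be the event that all of the following hold:

- $\theta_*\in\mathcal C(t)$ for all $t\ge2^N-2$;
- for each $k\in[N,2N]$, the conclusion of Lemma 4 holds with $\tau=\tau_k+1$ and $\delta=2^{-k}$;
- $\xi_k\in\mathbb B$ for some $k\in[N,2N]$.

By Lemmas 2 and 4,
$$\mathbb P(\mathcal E_N^{\mathsf c})\le2^{1-N}+2^{1-N}+(1-q)^N.$$

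Suppose that $\mathcal E_N$ occurs and that $X(\tau_k+1)\in\mathcal X_{\rm RPI}$ for all $k\in[N,2N]$. Fix $k$ in this range with $\xi_k\in\mathbb B$. By Lemma 2(2), $\hat\theta(t)\in\mathbb B$ for $\tau_k\le t<\tau_{k+1}$.

We show by induction that $|\hat\theta(t)-\theta_*|\le e(t)\le\bar\vartheta$ for all $t\ge\tau_{k+1}$. Let $t\ge\tau_{k+1}$, and suppose that $\hat\theta(i)\in\mathbb B$ for $\tau_k\le i<t$. Write $\Phi_k=\Phi(|X(\tau_k+1)|)$. From (3),

$$
t-\tau_k-1\ge t/2,\qquad t\ge k\Phi_k,\qquad t\ge2^k.
$$

Hence (11), Assumption 5 and (14) give

$$
\lambda_{\min}(H_{j_*}(t))\ge\frac{at}2-A(1+k+c_\Phi\Phi_k)\ge\frac{at}4.
$$

Lemma 2(3) now yields $|\hat\theta(t)-\theta_*|\le e(t)$, whichever guess is in use at time $t$. This completes the induction.

Invariance then gives $X(t)\in\mathcal X_{\rm RPI}$ for all $t\ge\tau_k+1$, which proves (7). By the Borel–Cantelli lemma, almost surely $\mathcal E_N$ occurs for all large $N$. On $\mathcal I$, the containment condition also holds for all large $N$. This proves the last statement. ∎

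**Proof of Lemma 1.** Suppose $\zeta^\top\Psi(\cdot,\cdot,\theta_*)=0$ almost everywhere for some unit vector $\zeta$. Since $x^+_\vartheta$ has a density, Assumption 4 fails at $\vartheta'=\theta_*$.

Conversely, assume linear independence. Let $\nu_R$ be the restriction of $\mathrm{Leb}\otimes\mu_s$ to $\{|x|\le R\}$. The subspaces $\{\zeta:\zeta^\top\Psi(\cdot,\cdot,\theta_*)=0\ \nu_R\text{-a.e.}\}$ decrease with $R$ and have trivial intersection. Hence one of them is trivial. Fix that $R$ and put

$$
F(\zeta,\vartheta'):=\int\min\{1,|\zeta^\top\Psi(x,s,\vartheta')|^2\}\,d\nu_R.
$$

At every point $(\zeta,\theta_*)$ with $|\zeta|=1$, this function is positive, and it is continuous there by dominated convergence. By compactness, $F$ has a positive lower bound on $\mathcal S^{d-1}\times\mathbb B$ when $\bar\vartheta$ is small.

Fix $v>v_*$ and arrange (5). By (12), there is $r$ such that $\mathbf P(|x^+_\vartheta|>r)\le1/4$ whenever $V(x)\le v$ and $\vartheta\in\mathbb B$, and such that $\mathbf P(|W|>r)\le1/4$. The variable $x^+_\vartheta-W$ is independent of $W$, and has norm at most $2r$ with probability at least $1/2$. By the lower bound on the noise density, the law of $(x^+_\vartheta,S')$ therefore dominates a fixed positive multiple of $\nu_R$.

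It follows that $\mathbf E\min\{1,|\zeta^\top\Psi(x^+_\vartheta,S',\vartheta')|^2\}\ge2c$ for some uniform $c>0$. This gives Assumption 4 with $p=c$. ∎

### 5.2 Stability Guarantees

The following localisation argument is similar to that of [1, Proposition 2]. It needs no deterministic bound on the transient.

**Proposition 3.** Under Assumptions 1–3, for every $r>0$,

$$
\limsup_{t\to\infty}\mathbb P(\{|X(t)|>r\}\cap\mathcal G)\le v_*/\alpha_1(r). \tag{15}
$$

If $\mathbb P(\mathcal G)\ge1-\delta'$ and $0\le\delta'<\delta<1$, then (1) holds for some $\eta\in\mathcal L$ with $c_2=\alpha_1^{-1}(v_*/(\delta-\delta'))$.

*Proof.* Fix $\epsilon\in(0,\bar\vartheta]$ and $T,L\in\mathbb N$. For $t\ge T$, let $D_t$ be the event that $X(T)\in\mathcal X_{\rm RPI}$, $V(X(T))\le L$, and $|\hat\theta(i)-\theta_*|\le\epsilon$ for $T-1\le i\le t-2$.

On $D_t$ we have $X(t)\in\mathcal X_{\rm RPI}$. Also $D_{t+1}\subseteq D_t$ and $D_{t+1}\in\mathcal F_t$. By (4), the sequence $y_t:=\mathbb E[\mathbf 1_{D_t}V(X(t))]$ satisfies

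$$
y_T\le L,\qquad y_{t+1}\le\rho y_t+b+\sigma_3(\epsilon).
$$

By Markov's inequality, the left-hand side of (15) is at most

$$
\frac{b+\sigma_3(\epsilon)}{(1-\rho)\alpha_1(r)}+\mathbb P\Big(\mathcal G\setminus\bigcap_{t\ge T}D_t\Big).
$$

The last term tends to zero on letting first $L\to\infty$ and then $T\to\infty$. Letting $\epsilon\to0$ proves (15).

For the second statement, let $r_t$ be the least $r\ge0$ with $\mathbb P(|X(t)|\le r)\ge1-\delta$. Each $r_t$ is finite. For $r>c_2$, (15) gives $\limsup_t\mathbb P(|X(t)|>r)<\delta$. Hence $\limsup_tr_t\le c_2$, and $\eta(t):=\sup_{s\ge t}\max\{r_s-c_2,0\}$ belongs to $\mathcal L$ and satisfies (1). ∎

**Proof of Theorems 2 and 3.** By Theorem 1, the events $\mathcal G$ and $\mathcal I$ differ by a null set. Theorem 2 is then Proposition 3 with $\delta'=\delta/2$. If $\mathcal X_{\rm RPI}=\mathbb X$, we may take $\delta'=0$, and the probability on the right-hand side of (7) equals one. This proves Theorem 3. ∎

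**Proof of Theorem 4.** Fix a unit vector $\zeta$ and let $J(i):=\mathbf 1\{|\zeta^\top Z(i)|^2\ge c\}$. By (6), on the event $\{X(i-2)\in\mathcal X_{\rm RPI}\}$ we have $\mathbb E[e^{-J(i)}\mid\mathcal F'_{i-2}]\le e^{-p/2}$. Iterating this and applying Markov's inequality gives

$$
\mathbb P\Big(X(0),\ldots,X(t-2)\in\mathcal X_{\rm RPI},\ \sum_{i=2}^tJ(i)<\frac{pt}4\Big)\le e^{-p(t-2)/4}.
$$

By (9), the union of these events over $t\ge T$ and $\zeta\in\mathcal N_{j(t)}$ has probability at most $\sum_t\delta/(2t^2)\le\delta$. Discard this union. Discard also the event that $\theta_*\notin\mathcal C(t)$ for some $t\ge T$, which has probability at most $\delta_0/(T+1)$.

Work on what remains of the event on the right-hand side of (10). Suppose $t\ge T$ and $X(i)\in\mathcal X_{\rm RPI}$ for all $i\le t+1$, as is the case for $t=T$. Lemma 3 gives $\lambda_{\min}(H_{j(t)}(t))\ge cpt/16$. By Lemma 2(3) and (9),

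$$
|\hat\theta(t)-\theta_*|\le12\beta_{j(t)}(t)/\sqrt{cpt}\le\bar\vartheta.
$$

Hence $X(t+2)\in\mathcal X_{\rm RPI}$, and by induction both conclusions hold for all $t\ge T$. The error bound tends to zero because $j(t)=o(t)$. This proves (10), and Proposition 3 gives the stability statements.

Now assume the hypotheses of [1, Corollary 1]. By [1, Lemma 5] and [2, Proposition 1], for each $\delta$ there is a deterministic sub-exponential sequence $\bar z$ with $\mathbb P(|Z(t)|\le\bar z(t)\ \forall t)\ge1-\delta$. This bound follows pathwise from the growth conditions and a bound on the noise, so it holds for every choice of parameters in (2).

Choose a non-decreasing $j(t)=o(t)$ with $2^{j(t)}\ge\bar z(t)$. Then (10) gives $\mathbb P(\mathcal G)\ge1-2\delta-1/(T+1)$. By (9), $T\ge\ln(1/\delta)$. Letting $\delta\to0$ gives $\mathbb P(\mathcal G)=1$, and (8) follows from Proposition 3. ∎

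### 5.3 Counterexamples

**Proof of Proposition 1.** We use the known inconsistency of least squares for repeated explosive roots [16], and include the calculation. Let

$$
f(x,u)=u,\quad\psi(x,u)=x,\quad\theta_*=2I_2,\quad W\sim\mathcal N(0,I_2),\quad\alpha(x,s,\vartheta)=-\mathbf 1_{\mathbb B}(\vartheta)\,\vartheta^\top x,
$$

with $\bar\vartheta\le1/2$. Then (4) holds with $V(x)=|x|$ and $\rho=1/2$. Also (6) holds with $c=1$ and $p=\mathbf P(|W_1|\ge1)$.

Consider first the system with $U\equiv0$, and let $\theta^\circ(t)$ be its RLS estimate. We have $X(t)=2^t\Xi-F(t)$, where

$$
\Xi:=x_0+\sum_{i\ge1}2^{-i}W(i),\qquad F(t):=\sum_{i\ge1}2^{-i}W(t+i).
$$

Almost surely $\Xi\ne0$. Let $\nu=\Xi/|\Xi|$, and let $\zeta$ be a unit vector orthogonal to $\nu$. With $G=\gamma I+\sum_{i\le t}Z(i)Z(i)^\top$, the normal equations give

$$
G(\theta^\circ(t)-\theta_*)\zeta=R:=\sum_{i\le t}Z(i)W(i)^\top\zeta-2\gamma\zeta.
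$$

We use subscripts for coordinates in the basis $(\zeta,\nu)$. By the ergodic theorem, the averages of $F(i-1)F(i-1)^\top$ and $F(i-1)W(i)^\top$ converge almost surely to $I/3$ and $I/2$. Since $\zeta^\top Z(i)=-\zeta^\top F(i-1)$, we obtain $G_{\zeta\zeta}/t\to1/3$ and $R_\zeta/t\to-1/2$.

Almost surely, $W(t)$ and $F(t)$ are $O(\sqrt{\ln t})$. Thus $G_{\nu\nu}$ is of exact order $4^t$, while $G_{\zeta\nu}$ and $R_\nu$ are $O(2^t\sqrt{\ln t})$. Therefore

$$
\zeta^\top(\theta^\circ(t)-\theta_*)\zeta=\frac{R_\zeta-G_{\zeta\nu}R_\nu/G_{\nu\nu}}{G_{\zeta\zeta}-G_{\zeta\nu}^2/G_{\nu\nu}}\longrightarrow-\frac32.
$$

For each $t\ge1$, we also have $\theta^\circ(t)\ne\theta_*$ almost surely, because $Z(t)\ne0$ and $W(t)$ has a density given the past. Hence $\inf_{t\ge-1}|\theta^\circ(t)-\theta_*|>0$ almost surely.

Choose $\bar\vartheta$ so that this infimum exceeds $\bar\vartheta$ with probability at least $1-\epsilon$. On that event the closed loop coincides with the uncontrolled system, which diverges. ∎

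**Proof of Proposition 2.** *Construction.* The state is $x=(\ell,z,y)\in\mathbb X:=\mathbb N_0\times\{0,1,2\}\times\mathbb R$, and the input is $u\in\{0,1\}\times\{1,2,3\}$. The noise is $(0,0,w)$, with $w$ uniform on $[-1/4,1/4]$. The first two columns of $\theta_*$ are zero, and we identify $\theta_*$ with its third column $\theta\in\mathbb R^3$. With $e_1,e_2,e_3$ the standard basis, let

$$
y^+=\theta^\top\psi(x,u)+w,\qquad\psi(x,u)=\begin{cases}e_{u_2},&\ell=0,\\10^\ell e_{1+u_1},&\ell\ge1.\end{cases}
$$

Call $y$ a *mark* if its distance from some positive odd integer is less than $1/2$. The known map $f$ updates the other coordinates as follows.

- If $\ell=0$, or $z=2$, or $y\le-1$, then $(\ell^+,z^+)=(0,0)$.
- Otherwise $\ell^+=\ell+1$. In this case $z^+=0$ if $u_1=1$, and $z^+=z+\mathbf 1\{y\text{ is a mark}\}$ if $u_1=0$.

For $A\subseteq\mathbb N$, put $a_A:=\sum_{i\in A}10^{-i}$. Define

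$$
\Theta:=\{(a_A,0,0):A\text{ infinite}\}\cup\{(a_A,\theta_2,1):A\text{ finite},\ -1\le\theta_2<0\}.
$$

Suppose $\ell\ge1$, $\theta_1=a_A$ and $\theta_2\le0$. Since $1/9+1/4<1/2$, the value $y^+$ is a mark exactly when $u_1=0$ and $\ell\in A$.

The policy is $\alpha(x,s,\vartheta)=(\mathbf 1\{\vartheta_{33}>1/2\},s)$, with $S$ uniform on $\{1,2,3\}$. For $\bar\vartheta\le1/4$ and $\vartheta\in\mathbb B$, it selects $u_1=\theta_3$.

*Statement 1.* The set $\mathcal A:=\{\ell=z=0,\ |y|\le2\}$ is invariant, and it is entered one step after $\ell=0$. Suppose $u_1\equiv\theta_3$. For a parameter of the first type, $\ell$ reaches zero at the latest after two marks. For a parameter of the second type, it does so within two steps of $10^\ell|\theta_2|\ge5/4$. In both cases the entrance time $T_{\mathcal A}$ and the path up to it are bounded, uniformly over the noise and over bounded sets of initial states. Set

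$$
V(x):=|x|\ \text{ on }\mathcal A,\qquad V(x):=\mathbb E_x\sum_{t<T_{\mathcal A}}2^t(|X(t)|+10)\ \text{ off }\mathcal A.
$$

This function is Borel and locally bounded. It is at least $|x|$, with equality near the origin, so suitable $\alpha_1,\alpha_2$ exist. The Markov property gives $\mathbf EV(x^+_\vartheta)\le V(x)/2+2$, so Assumption 3 holds with $v_*=4$. Since $\{V\le5\}=\mathcal A$, Assumption 4 holds with $v=5$ and $c=p=1/3$.

*Statement 2.* Take $x_0=(1,0,0)$ and fix a controller. Let $E$ be the event that $\ell$ never reaches zero. On $E$ we have $\ell(t)=t+1$, so the state diverges. Suppose, for a contradiction, that $E$ has probability zero for every $\theta\in\Theta$.

Consider the history up to a fixed time, stopped when $\ell$ reaches zero. Its law does not depend on $\theta_3$. It is continuous in total variation as a function of $(\theta_1,\theta_2)$, because each of the finitely many transitions shifts a uniform density by $10^\ell\theta_1$ or $10^\ell\theta_2$. For any $A\subseteq\mathbb N$, write $\mathbb P_A$ for the law under $(a_A,0,0)$.

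We claim that, for finite $A$ and every $N$,

$$
\mathbb P_A\big(E\cap\{u_1(t)=0\ \forall t\ge N\}\big)=0. \tag{16}
$$

Given the history up to time $N$, the conditional probability of this event depends on the parameter only through $\theta_1$. Its probability is therefore continuous in $\theta_2$ and independent of $\theta_3$. By hypothesis it vanishes for $\theta_2\in[-1,0)$, which proves (16).

Let $E_N:=\{\ell(N)\ne0,\ z(N)=0\}$. We construct finite sets $A_i$ and increasing times $N_i$, with $N_i$ larger than every element of $A_i$, such that $\mathbb P_{A_i}(E_{N_i})>1/2$. Start with $A_0=\emptyset$ and $N_0=0$.

Given $A_i$ and $N_i$, continuity provides $n_i>N_i$ such that

$$
\mathbb P_A(E_{N_i})>1/2\quad\text{whenever }A\cap[1,n_i)=A_i. \tag{17}
$$

Put $A_{i+1}=A_i\cup\{n_i\}$, and consider the event $E_{N_i}$ under $\mathbb P_{A_{i+1}}$. From time $N_i$ onwards, only $y(n_i)$ can be a mark, and $y\ge-1/4$ throughout. Hence $z$ never reaches two, and $E$ occurs. By (16), $u_1=1$ infinitely often almost surely on this event, so $z(t)=0$ for all large $t$. Thus $\mathbb P_{A_{i+1}}(E_{N_{i+1}})>1/2$ for some $N_{i+1}>n_i$.

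The set $A=\bigcup_iA_i$ is infinite, so $(a_A,0,0)\in\Theta$. By (17), $\mathbb P_A(\ell(N_i)\ne0)>1/2$ for every $i$. Hence $\mathbb P_A(E)\ge1/2$, a contradiction. ∎

## 6 Conclusion

Projecting a held random guess onto a confidence set yields the global stability bound of [1] without open-loop growth bounds, bounded controls or polynomial bounds on the basis functions, and with only local excitation. The estimate converges almost surely at rate $\sqrt{\ln t/t}$. The controller uses the sub-Gaussian constant and the order of growth of $\ln V$. The latter is unnecessary under the hypotheses of [1], while under ours some information of this kind is unavoidable.

The results do not control the size of the transient. The number of epochs before the search ends has a geometric tail, but $q$ may be small in high dimension, and a wrong guess can drive the state very far. Bounding this cost for structured classes of plants is a natural next problem.
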